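# A Round–Communication Trade-off for Randomized Projection onto Multicommodity Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the dual method of Lin and Lin for convex multicommodity flows, $K$ commodities are coupled through a projection onto the capacity constraints of $m$ arcs, computed in at most $K$ iterations. We determine how far randomization can reduce this count when the commodities communicate through *reductions*: sums of piecewise affine local functions, and minima or maxima of the data on one arc. Reductions return exact real numbers, and the number of comparisons in a local function is bounded in terms of $m$ and $K$. We prove that an $r$-round algorithm that finds the projection with probability $2/3$ needs at least $m[r(K^{1/r}-1)/3300-2]$ reductions. Random pivoting uses an expected $O(mrK^{1/r})$ reductions in $2r$ rounds. Thus, for large $K$, the optimal total is $\Theta(m\log K)$, and $\Omega(\log K)$ rounds are needed if each has $O(m)$ reductions. The lower bound also holds for the quadratic subproblem of the projected Jacobi method. The limit on comparisons is essential: without it, an expected $O(m+\log K)$ reductions suffice.

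**Keywords:** multicommodity flow; projection; decomposition; randomized algorithms; lower bounds

## 1. INTRODUCTION

Suppose that each commodity $k=1,\ldots,K$ holds a vector $y^k=(y_{1k},\ldots,y_{mk})$ of tentative arc flows. We study the projection problem

$$\min \sum_{a=1}^m\sum_{k=1}^K (x_{ak}-y_{ak})^2, \tag{1a}$$

subject to

$$x\ge 0,\qquad \sum_{k=1}^K x_{ak}\le 1,\quad a=1,\ldots,m. \tag{1b}$$

We take $y\in[1,4]^{mK}$. The solution is then

$$x_{ak}=(y_{ak}-\tau_a)^+,\quad\text{where}\quad H_a(\tau_a)=1,\quad H_a(\tau)=\sum_k (y_{ak}-\tau)^+. \tag{2}$$

Problem (1) is Phase 2 of the dual method of Lin and Lin [14], whose linear systems decompose by commodity. Their successive projection and (truncated) seal algorithm solves it in at most $K$ iterations [14, Theorem 3]. In each iteration, the commodities interact only through a sum, a count, and a minimum on every arc. We ask how much of this interaction is necessary.

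A *reduction* is one of the following operations.

- A *sum* returns $\sum_k\varphi_k(y^k)$. The local function $\varphi_k$ makes a sequence of comparisons, each finding the sign ($-$, $0$, or $+$) of an adaptively chosen affine function of $y^k$. It then evaluates an affine function of $y^k$ selected by the outcomes. Coefficients are arbitrary real numbers, and $\varphi_k$ may involve all $m$ arcs.
- An *extremum* returns the minimum or maximum of $y_{ak}$ over $k\in J$, with an index attaining it, for a chosen arc $a$ and set $J$.

An algorithm works in *rounds*. In each round it chooses a batch of reductions, using shared random coins and all earlier answers. At the end, commodity $k$ computes its output from the coins, the answers, and $y^k$. The seal algorithm uses $O(K)$ rounds of $O(m)$ reductions, since its unsealed set can be announced by one further sum per arc.

The sequential complexity of (1) is well understood. Linear time is attained by median search [5] and, in expectation, by random pivoting [9, 19]. Variable fixing [17] and Newton's method have quadratic worst cases [6, 7, 12]; see [15] for a recent account. Those worst cases concern particular algorithms.

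Trade-offs of the form $K^{1/r}$ are known for multipass selection [11, 18], and there are related bounds for distributed selection [13] and low-dimensional linear programming [2]. They assume comparison-based algorithms or count bits. They do not apply here, where one answer can encode the outcomes of $mK$ comparisons. Real-valued messages are treated in [1, 16] by local rank conditions, but near a generic input $m$ sums already determine (2). The closest model known to us is that of Babaioff, Dobzinski, and Kupfer [3], who select the largest of $K$ numbers using subset sums and threshold queries. They give a deterministic $\Omega(\sqrt K)$ lower bound and a randomized polylogarithmic upper bound. We know of no earlier randomized lower bound for (1) with real-valued reductions that grows with $K$, even for one arc.

Our main result, Theorem 2, supplies such a bound for every number of rounds. It also shows that combining the data of different arcs saves at most a constant factor in the total number of reductions. We place each $y_{ak}$ at a random order of magnitude from $\tau_a$ and show that a correct algorithm must isolate many of these numbers, while each reduction isolates only a few. The use of Gaussian noise against adaptive linear measurements is familiar from sparse recovery [20]. The random deletion argument in Lemma 1 comes from work on fault-tolerant spanners [4, 8].

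We use the following assumptions, the first of which is dropped in Section 5.

**Assumptions**

1. Each local function makes at most $M$ comparisons. The number $M\ge1$ may depend arbitrarily on $m$ and $K$, but not on the input or the coins.
2. The choices of reductions and the outputs are Borel functions.

## 2. RANDOM PIVOTING METHOD

For comparison, we first record a batched form of random pivoting [9, 10, 19]. Let $n_0=0$ and $n_i=\lfloor K^{i/r}\rfloor$ for $i\ge1$. All arcs execute the following steps simultaneously.

**Step RP1.** Order the commodities at random, and set $\alpha=-\infty$, $\beta=\infty$. Call $k$ *open* if $\alpha<y_{ak}<\beta$. Perform Steps RP2 and RP3 for $i=1,\ldots,r$.

**Step RP2.** Read $y_{ak}$ for every open $k$ among the first $n_i$ commodities. These values are the *pivots*.

**Step RP3.** For each new pivot $\theta$, obtain $H_a(\theta)$ and $\sum_k3^k\operatorname{sign}(y_{ak}-\theta)$. Update $\alpha$ to the largest pivot so far with $H_a\ge1$, and $\beta$ to the smallest with $H_a<1$, where these exist. The second sums identify the open commodities.

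**Step RP4.** Set $\tau_a=\beta-(1-H_a(\beta))/|\{k:y_{ak}\ge\beta\}|$.

**Theorem 1.** *This method solves* (1) *exactly in $2r$ rounds, with $M=1$ and at most $6mrK^{1/r}$ reductions in expectation.*

*Proof.* At the end, no commodity is open and $\alpha\le\tau_a<\beta$, so Step RP4 is correct. A commodity read in phase $i$ is strictly closer to $\tau_a$ than every one of the first $n_{i-1}$ commodities on the same side of $\tau_a$. At most two of any $n_{i-1}+1$ commodities are strictly closest on their side. Hence, the phase has at most $2n_i/(n_{i-1}+1)\le2K^{1/r}$ pivots per arc in expectation. Each pivot costs three reductions. ■

Taking $r=\lceil\ln K\rceil$ gives $O(\log K)$ rounds, each with $O(m)$ expected reductions.

## 3. THE LOWER BOUND

**Theorem 2.** *Let $K\ge4$. There is an $\varepsilon=\varepsilon(m,K,M)>0$, with $\ln(1/\varepsilon)=O(Mm^2K^5\ln K)$, for which the following holds. Suppose that an algorithm satisfying Assumptions* 1 *and* 2 *uses at most $r$ rounds and $T$ reductions. Suppose also that, for every $y\in[1,4]^{mK}$, all its outputs are within $\varepsilon$ of* (2) *with probability at least $2/3$. Then*

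$$T\ge m\left(\frac{\ln K}{12}-2\right)\qquad\text{and}\qquad T\ge m\left(\frac{r(K^{1/r}-1)}{3300}-2\right). \tag{3}$$

In particular, (3) holds for exact algorithms, whatever the value of $M$. By Markov's inequality, an algorithm that is always correct needs at least one third as many reductions in expectation.

### 3.1. Preliminaries

Put $n=mK$. Both bounds in (3) are below $n$, so we assume that $T\le n$. We discard empty rounds. We also extend the algorithm arbitrarily to all real inputs and answers, keeping the limits $r$, $T$, and $M$. Define

$$\delta=\frac1{4K},\quad R=3\sqrt{n/\delta},\quad \rho=\frac1{4RK},\quad N=3^{KMn},\quad \eta=\frac{\delta}{6NKMn},$$

$$\Gamma=\frac{2\sqrt n}{\rho},\quad w=\frac{\delta}{K(n+2)},\quad \Delta=(\Gamma/\eta)^{1/w},\quad \varepsilon=\frac{\Delta^{-\ln K}}{K}.$$

Then $\Delta^w=\Gamma/\eta\ge2K$, and $\varepsilon$ has the stated size.

An *entry* is a pair $j=(a,k)$; it lies on arc $a$ and is *owned* by commodity $k$. Each entry receives a *depth* $d_j$, a sign $s_j$, and a standard Gaussian variable $\xi_j$. Entries with $k\le2$ have depth $0$ and sign $+$. The other depths are exponential with mean $1$, and the other signs are uniform. All these variables are independent. Put $\sigma_j=\rho\Delta^{-d_j}$ and define

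$$\begin{aligned}
c_a&=2+\rho\,\xi_{a1},\\
y_{ak}&=c_a+z_{ak},\qquad z_{ak}=s_{ak}\sigma_{ak}(R+\xi_{ak}),\quad k\ge2,\\
y_{a1}&=c_a+1-\sum_{k\ge2:\ s_{ak}=+}z_{ak}.
\end{aligned}\tag{4}$$

With probability at least $1-\delta$, every $|\xi_j|<R/3$, by Chebyshev's inequality. In that case $y\in[1,4]^n$, $\tau_a=c_a$, and $x_{a1}=y_{a1}-c_a$. With probability at least $1-mK^2w\ge1-\delta$, the depths of the entries with $k\ge2$ on each arc differ pairwise by at least $w$. When both events occur, $y_{a1}$ is the largest value on arc $a$, and the others are ordered as the numbers $s_j\sigma_j$.

We analyze the *ideal run*, in which every extremum selects its entry $j$ according to this last order and returns $y_j$. It is *accurate on arc $a$* if its output for $(a,1)$ is within $\varepsilon$ of $y_{a1}-c_a$. By the preceding paragraph,

$$\Pr(\text{accurate on arc }a)\ge 2/3-2\delta. \tag{5}$$

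Each reduction of the ideal run has a *row* in $\mathbb R^n$. For a sum, it is the linear part of the affine function selected by the comparisons. For an extremum, it is the unit vector of the selected entry. The *value* of a row is its product with $y$. We also introduce $m$ *sign rows*, the $a$th being the indicator of the entries of sign $+$ on arc $a$. Let $B_i$ consist of the sign rows and the rows of rounds $1,\ldots,i$, and let $B$ be the final matrix.

### 3.2. Pinned Entries

For $v\in\mathbb R^n$, let $v^l$ be the part owned by commodity $l$. An entry $j$ is *pinned* if there is a commodity $l$, not the owner of $j$, such that

$$Bv=0,\quad v^l=0,\quad v\ne0\quad\Longrightarrow\quad \frac{|v_j|}{\sigma_j}<\max_{j'}\frac{|v_{j'}|}{\sigma_{j'}}. \tag{6}$$

An entry selected by an extremum is pinned, because its unit vector is a row of $B$.

**Lemma 1.** *At most $4(T+m)$ entries are pinned.*

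*Proof.* Fix a witness $l$ for every pinned entry. Delete each commodity independently with probability $1/2$. A pinned entry *survives* if its owner is kept and its witness is deleted, which has probability $1/4$.

The surviving columns of $B$ are linearly independent. Indeed, a dependence $v$ among them vanishes on all their witnesses, and an entry maximizing $|v_j|/\sigma_j$ would contradict (6). Thus, at most $T+m$ entries survive. Taking expectations proves the lemma. ■

### 3.3. Levels

Fix an arc $a$. For a *level* $t>0$, let $Z_t$ be the set of entries on arc $a$ with depth at least $t$. For $j\in Z_t$ and a sign $s$, let $b_j^s$ be column $j$ of $B_i$, with its component in sign row $a$ reset to $1$ if $s=+$ and to $0$ if $s=-$. Write $\|u\|_\sigma^2=\sum_j u_j^2/\sigma_j^2$, and define

$$\begin{aligned}
\|b\|_l&=\min\{\|u\|_\sigma: B_iu=b,\ u^l=0,\ u=0\text{ on }Z_t\},\\
S(t,i)&=\max\{\|b_j^s\|_l:\ 1\le l\le K,\ j\in Z_t\text{ not owned by }l,\ s=\pm\}.
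\end{aligned}\tag{7}$$

An empty minimum is $\infty$, and an empty maximum is $0$. Thus, $S(t,i)$ measures how much the other entries must move to conceal a change in $Z_t$.

Level $t$ *falls* in the first round $i$, if any, in which an extremum selects an entry of $Z_t$ or $S(t,i)>\eta\Delta^t$. As $t$ increases, $Z_t$ shrinks and $S(t,i)$ cannot increase. Hence, a larger level never falls before a smaller one.

The *background* of level $t$ consists of the coins, the set $Z_t$, and the depths and signs of all entries outside $Z_t$. Its *record* consists of the comparison outcomes up to and including the round of its fall, and the row values before that round. If the level never falls, the record covers the whole run.

A minimum on arc $a$ selects an entry of $Z_t$ exactly when its set meets $Z_t$ and contains no entry of sign $-$ outside $Z_t$. The same holds for a maximum with sign $+$. All other selections are determined by the background. Therefore, the background and the record determine when the level falls.

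Level $t$ is *regular* if $|Z_t|\ge2$ and no entry on arc $a$ has depth in $[t-w,t)$. The following lemma is proved in the Appendix.

**Lemma 2.** *Let $0<t\le\ln K$. Condition on the coins and on all depths and signs, and suppose that level $t$ is regular. Then:*

(a) *The law of its record is within total variation distance $2\delta$ of a law that depends only on the background.*

(b) *The probability that the level never falls and the run is accurate on arc $a$ is at most $\delta$.*

### 3.4. Good Levels

We say that level $t$ falls *clearly* in round $i$ in the following two cases. In each, it *nominates* one pair $(j,s)$ with $j\in Z_t$. Ties are broken by a fixed rule.

CASE (A). An extremum selects an entry of $Z_t$. The nominee is the first entry of $Z_t$ in the set of the first such extremum, with $s=-$ for a minimum and $s=+$ for a maximum.

CASE (B). There is no such extremum, and $S(t,i)>\Gamma\Delta^t$. If $S(t,i)$ is finite, take $(l,j,s)$ attaining it. If it is infinite, take the triple allowed in (7) that maximizes the Euclidean distance from $b_j^s$ to the subspace $\{b:\|b\|_l<\infty\}$.

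The nominee depends only on the background and the record.

Fix $\lambda\in[0,(\ln K)/r]$, and write $t'=t+\lambda$. A level $t\in(0,\ln K-\lambda]$ is *good* if:

1. level $t$ is regular;
2. levels $t$ and $t'$ fall in the same round, and $t'$ falls clearly;
3. no entry on arc $a$ has depth in $[t',t'+w)$.

Let $\mu_a$ be the expected Lebesgue measure of the set of good levels.

**Lemma 3.** $\mu_a\ge\frac23(\ln K-r\lambda)-3$.

*Proof.* Let $t^*$ be the supremum of the levels $t\le\ln K$ that fall and have $|Z_t|\ge2$, with $t^*=0$ if there are none. The rounds divide $(0,t^*)$ into at most $r$ intervals of levels that fall together. Thus, $t$ and $t'$ lie in the same interval for a set of $t$ of measure at least $t^*-r\lambda$.

In a fixed run, $S(t',i)$ takes at most $Kn$ values, since it depends on $t'$ only through $Z_{t'}$. Each value belongs to $(\eta\Delta^{t'},\Gamma\Delta^{t'}]$ for a set of $t'$ of measure at most $w$. The two requirements on depths exclude measure at most $2Kw$. Hence, the good levels have measure at least

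$$t^*-r\lambda-K(n+2)w=t^*-r\lambda-\delta. \tag{8}$$

Since $|Z_t|$ is binomial with parameters $K-2$ and $e^{-t}$,

$$\Pr(|Z_t|\le1)\le\mathbb E\,\frac{2}{|Z_t|+1}\le\frac{2e^t}{K-1}.$$

The last expression has integral $2$ over $[0,\ln K]$. Let $\mathcal A$ be the event of accuracy on arc $a$. A level in $(t^*,\ln K]$ either is not regular or never falls, so Lemma 2(b) gives

$$\mathbb E\,[1_{\mathcal A}(\ln K-t^*)]\le2+Kw+\delta\ln K.$$

Use (8) on $\mathcal A$, and the lower bound $0$ elsewhere. By (5),

$$\mu_a\ge(\tfrac23-2\delta)(\ln K-r\lambda)-2-2\delta-\delta\ln K.$$

Finally, $2\delta+3\delta\ln K\le1$. ■

### 3.5. Proof of the Trade-off

A nominee of level $t'$ would also be pinned if its depth were $t$, and that depth is $e^\lambda$ times as likely. This is the source of the factor $K^{1/r}$.

**Lemma 4.** *The expected number of pinned entries on arc $a$ is at least $\frac12e^\lambda\mu_a-1$.*

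*Proof.* Fix $t\in(0,\ln K-\lambda]$, an entry $j=(a,k)$ with $k\ge3$, and a sign $s$. Let $p_{js}(t)$ be the probability that $t$ is good and $t'$ nominates $(j,s)$. This event implies $d_j\ge t'$.

Let $W$ consist of the coins, the depths and signs of all entries other than $j$, and the record of level $t$. Under the hypothesis $d_j\ge t'$, we can compute from $W$ both backgrounds, and the record of level $t'$ as far as the round in which $t$ falls. Let $\mathcal W$ be the set of values of $W$ for which this computation shows that conditions 1 and 2 hold, condition 3 holds for the entries other than $j$, and $t'$ nominates $(j,s)$. Then

$$p_{js}(t)\le e^{-t'}\Pr(W\in\mathcal W\mid d_j\ge t').$$

Changing $(d_j,s_j)$ to $(t,s)$ leaves the background of level $t$ unchanged. Two applications of Lemma 2(a) therefore give

$$\Pr(W\in\mathcal W\mid d_j=t,\ s_j=s)\ge e^{t'}p_{js}(t)-4\delta. \tag{9}$$

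We claim that $j$ is pinned whenever $d_j=t$, $s_j=s$, and $W\in\mathcal W$. Let $i$ be the round in which $t$ falls. Let $Z'$ be the set computed from $W$ for level $t'$. It consists of $j$ and entries of depth at least $t'+w$.

In Case (A), every entry of sign $s$ in the set of the extremum belongs to $Z'$. Since $j$ has the largest scale $\sigma_j$ among them, it is selected, and hence pinned.

In Case (B), we may assume that no extremum of round $i$ selects $j$. Each extremum then selects the same entry as in the computation from $W$. Thus, $B_i$ is the computed matrix, with column $j$ equal to $b_j^s$. Let $l$ be the commodity chosen in the nomination, and take $\|\cdot\|_l$ and $S$ from (7) with the set $Z'$.

If (6) fails, there is a $v$ with $B_iv=0$, $v^l=0$, $v_j=\sigma_j$, and $|v_{j'}|\le\sigma_{j'}$ for all $j'$. Let $u$ agree with $v$ outside $Z'$ and vanish on $Z'$. Then

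$$\sigma_jb_j^s=-\sum_{j'\in Z'\setminus\{j\}}v_{j'}b_{j'}^{s_{j'}}-B_iu. \tag{10}$$

Here $\|u\|_\sigma\le\sqrt n$, and entries owned by $l$ contribute nothing. The coefficients in the sum have total absolute value at most $K\rho\Delta^{-t'-w}\le\sigma_j/2$.

If $S$ is finite, applying $\|\cdot\|_l$ to (10) gives $\sigma_jS\le\sigma_jS/2+\sqrt n$. Hence, $S\le\Gamma\Delta^t\le\Gamma\Delta^{t'}$, contrary to Case (B). If $S$ is infinite, let $D>0$ be the maximal distance in the nomination. Taking distances in (10) gives $\sigma_jD\le\sigma_jD/2$, again a contradiction. This proves the claim.

Multiply (9) by the density $e^{-t}/2$ of $(d_j,s_j)$, integrate over $t$, and sum over $j$ and $s$. Since $\sum_{j,s}p_{js}(t)$ is the probability that $t$ is good, the result is at least $\frac12e^\lambda\mu_a-4K\delta$. ■

*Proof of Theorem 2.* Summing Lemma 4 over the arcs and applying Lemmas 1 and 3, we obtain

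$$\frac Tm\ge\frac{e^\lambda}{8}\left[\frac23(\ln K-r\lambda)-3\right]-\frac54.$$

The choice $\lambda=0$ proves the first bound in (3).

If $r\le(\ln K)/6$, take $\lambda=(\ln K)/r-6$. The bracket is $4r-3\ge r$, and the second bound follows from $8e^6<3300$. If $r>(\ln K)/6$, then $r(K^{1/r}-1)\le(e^6/6)\ln K$, and the second bound follows from the first. ■

**Remark 1.** *If each round has at most $qm$ reductions, then $T\le qmr$, and Theorem* 2 *gives*

$$r\ge\frac{\ln K}{\ln(1+3300(q+2))}.$$

## 4. THE MULTICOMMODITY FLOW QUADRATIC SUBPROBLEM

The projected Jacobi method of [14] needs the solution of a quadratic subproblem [14, (3a)–(3d)]. One might hope to find it without projecting onto (1b), but the same lower bound applies.

**Corollary 1.** *There is a network with $m+1$ nodes, $2m$ arcs, and strictly convex quadratic arc costs on which this subproblem is equivalent to* (1), *with $y^k$ describing the current feasible flow of commodity $k$. Hence, Theorem* 2 *applies to the subproblem, in the same model and under the same assumptions.*

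*Proof.* Join consecutive nodes of a chain by two parallel arcs. The first has cost $f^2/2$ and capacity $4K-1$. The second has cost $f^2/2+(4K+8)f$ and capacity $4K$. Each commodity sends four units along the chain, and currently places $y_{ak}$ on the second arc of pair $a$. This flow is feasible. With the safeguard $\gamma\le1$ of [14], the Jacobi matrices are identities.

In terms of the new flows $x_{ak}$ on the second arcs, the subproblem for pair $a$ is

$$\min\sum_k[(x_{ak}-y_{ak})^2+g_ax_{ak}],\qquad 0\le x_{ak}\le4,\quad\sum_kx_{ak}\ge1,$$

where $g_a\ge8$ is the difference of the two marginal costs. Since $0\le\tau_a\le4$, the point (2) is feasible. It satisfies the optimality conditions with multiplier $g_a-2\tau_a\ge0$ for the last constraint. ■

**Remark 2.** *The model permits each commodity to solve its own linear systems with known matrices. It therefore includes any bounded number of iterations of the dual method of* [14] *with prescribed step-sizes, provided that Phase* 2 *uses Michelot's rule* [17], *which needs only sums.*

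## 5. THE EFFECT OF UNLIMITED ROUNDING

Although $M$ does not appear in (3), Assumption 1 cannot be removed. Without it, one sum can transmit all the data rounded to any chosen mesh $\zeta$: each commodity rounds by bisection and writes the result in its own block of digits. A scale discovered on one arc can then be used on every arc.

**Theorem 3.** *If the number of comparisons may depend on earlier answers, then* (1) *can be solved exactly, for $y\in[1,4]^{mK}$, with at most $2m+3\log_2(mK)+6$ reductions in expectation.*

*Proof.* Write $D_j=y_j-\tau_a$ for $j=(a,k)$. Initially, all entries are open. Choose an open entry $j$ uniformly, and obtain $y_j$ and $H_a(y_j)$.

If $H_a(y_j)=1$, then $\tau_a=y_j$, and we close all entries on arc $a$.

Otherwise, put $\zeta=|H_a(y_j)-1|/(5K)\le|D_j|/5$, and obtain the data to mesh $\zeta$ with a third reduction. Every threshold is $1$-Lipschitz in the maximum norm, so all deviations are now known to within $2\zeta$. Close every entry whose estimated deviation exceeds $2\zeta$ in absolute value; its sign is known. This closes every $j'$ with $|D_{j'}|\ge|D_j|$.

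Repeat until no entry is open. In a step of the second kind, $j$ is uniform among the open entries with nonzero deviation, so their number is at least halved in expectation. Thus, there are at most $\log_2(mK)+2$ such steps in expectation. Each arc is finished either by one step of the first kind, costing two reductions, or by one final sum over its entries with positive deviation. ■

## 6. CONCLUSION

Under Assumptions 1 and 2, the $K$ iterations of the seal algorithm can be replaced by $O(\log K)$ rounds of comparable expected communication, and randomization cannot reduce the total below order $m\log K$. An algorithm with $r\le\ln K$ rounds needs $\Omega(mrK^{1/r})$ reductions for large $K$.

The upper and lower trade-offs differ by a factor of two in the number of rounds, and we have not optimized the constants. The lower bound concerns exact or highly accurate solutions. It does not cover local functions that are not piecewise affine, or extrema of general local functions.

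## APPENDIX

We prove Lemma 2. Fix a regular level $t$, the coins, and all depths and signs. Write $Z=Z_t$ and $e=(z_j)_{j\in Z}$, and let $\xi$ now denote the Gaussian variables outside $Z$. By (4),

$$y=y^0+G\xi+\bar e, \tag{11}$$

where $y^0$ and $G$ depend only on the background. The vector $\bar e$ equals $e$ on $Z$, equals $-\sum_{j\in Z:\,s_j=+}e_j$ at $(a,1)$, and vanishes elsewhere.

Regularity gives

$$1/\sigma_j\le\Delta^{t-w}/\rho\le\eta\Delta^t\qquad\text{for all } j\notin Z\text{ on arc }a. \tag{12}$$

For any $l$, one of $(a,1)$ and $(a,2)$ is not owned by $l$. Hence, $S(t,0)\le1/\rho\le\eta\Delta^t$.

**Lemma 5.** *Let $A$ consist of the rows of the first $i\ge0$ rounds, and suppose that $S(t,i)\le\eta\Delta^t$. Let $l$ be a commodity, $e\in\mathbb R^Z$, and $\theta\in\mathbb R$, with $\theta=e_{al}$ if $(a,l)\in Z$. Put $E=\max(|\theta|,\|e\|_\infty)$. Then there is an $h$ such that $v=Gh+\bar e$ satisfies*

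$$Av=0,\qquad v^l=0,\qquad \rho h_{a1}=-\theta,\qquad\|h\|_2\le5KE\eta\Delta^t.$$

*Proof.* Let $Z''$ be the set of entries of $Z$ not owned by $l$. It is nonempty, since $|Z|\ge2$.

For $j\in Z''$ and a sign $s$, subtract a minimizer for $\|b_j^s\|_l$ from the unit vector of $j$. Call the result $u_j^s$. It lies in $\ker A$ and vanishes on commodity $l$ and on $Z\setminus\{j\}$. Its part outside $Z$ has $\sigma$-norm at most $\eta\Delta^t$. The sum of that part over the entries of sign $+$ on an arc is $-1$ if the arc is $a$ and $s=+$, and is $0$ otherwise.

Let $\nu$ be the number of entries of sign $+$ on arc $a$ outside $Z$. Fix $j_0\in Z''$, and put

$$\kappa=-\nu\theta-\sum_{j\in Z:\,s_j=+}e_j,\qquad v=\sum_{j\in Z''}(e_j-\theta)u_j^-+\kappa(u_{j_0}^--u_{j_0}^+).$$

Then $Av=0$, $v^l=0$, and $v_j=e_j-\theta$ for all $j\in Z$.

Set $h_{a1}=-\theta/\rho$, and $h_{b1}=0$ for $b\ne a$. For the remaining $j\notin Z$, set $h_j=s_j(v_j+\theta)/\sigma_j$ on arc $a$, and $h_j=s_jv_j/\sigma_j$ on the other arcs. By (4), $v=Gh+\bar e$ at all entries not owned by commodity $1$. At $(b,1)$ with $b\ne a$, the equality follows from the zero sums above. At $(a,1)$, it follows from the definition of $\kappa$.

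Finally, $\sum_{j\in Z''}|e_j-\theta|\le2KE$ and $|\kappa|\le KE$. Thus, the part of $v$ outside $Z$ has $\sigma$-norm at most $4KE\eta\Delta^t$. By (12), the terms of $h$ involving $\theta$ add at most $KE\eta\Delta^t$. ■

*Proof of Lemma 2.* Condition also on $e$. Conditioning on comparison outcomes would destroy the Gaussian form of (11), so we guess the outcomes instead.

For $\omega\in\{-,0,+\}^{KMn}$, the *$\omega$-run* takes its comparison outcomes from $\omega$. It evaluates the resulting rows on $y$, but stops before evaluating those of the round in which level $t$ falls. There are $N$ guesses. In a fixed $\omega$-run, each row depends only on the background and the earlier values. By induction, given the values of its rows $A$, the vector $\xi$ is standard Gaussian on a translate of $\ker AG$.

(a) With probability at least $1-\delta$, we have $\|e\|_\infty\le2R\rho\Delta^{-t}=\Delta^{-t}/(2K)$. Fix such an $e$. Call $Gh+\bar e$ a *mask* for $A$ if it lies in $\ker A$ and $\|h\|_2\le3\eta$. For each commodity, Lemma 5 supplies a mask that vanishes on that commodity, as long as the level has not fallen; we take $\theta=0$ when it is not prescribed.

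We compare (11) with the reference input $y^0+G\xi$. The law of the reference record depends only on the background.

Let $h^*$ be the minimum-norm solution of $A(Gh+\bar e)=0$. Given the same row values, the two conditional laws of $\xi$ differ by the translation $h^*$. The two conditional laws of $y$ therefore differ by $v^*=Gh^*+\bar e$.

Suppose that a linear function $g$ vanishes on some mask $Gh+\bar e$. Then

$$g(v^*)=-g(G(h-h^*)).$$

Here $h-h^*$ is the orthogonal projection of $h$ onto $\ker AG$. Consequently,

$$|g(v^*)|\le3\eta\times(\text{conditional standard deviation of }g(y)). \tag{13}$$

Such a shift changes the law of a Gaussian variable by at most $3\eta$ in total variation. It changes the outcome of a comparison with a constant with probability at most $3\eta$. Both statements remain true when the standard deviation is zero, since the shift is then zero.

Reveal the row values one at a time. The next row vanishes on a mask for all rows through its own round, so (13) applies to it. Hence, the two laws of the values in the $\omega$-run differ by at most $3T\eta$.

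Next, condition on all these values. Every comparison specified by the $\omega$-run, including those in the round of the fall, involves only one commodity. Its linear part therefore vanishes on a mask. By (13), the two conditional probabilities that all guessed outcomes are correct differ by at most $3KMT\eta$.

The law of the true record is the sum over $\omega$ of the laws of the $\omega$-runs, weighted by these conditional probabilities. Here we require unused positions of $\omega$ to be $0$, so that each record is counted once. The distance from the reference law is thus at most

$$N(3T\eta+3KMT\eta)\le\delta.$$

Averaging over $e$ proves (a).

(b) Fix any $e$, a guess $\omega$, and the values of an $\omega$-run in which the level never falls. Apply Lemma 5 with $l=1$, $\theta=-1$, and the zero vector in place of $e$. It gives $h\in\ker AG$ with $\|h\|_2\le5K\eta\Delta^t$.

Moving $\xi$ along $h$ changes $c_a$ at unit rate and leaves $y^1$ and all row values fixed. It therefore leaves the output of commodity $1$ in the $\omega$-run fixed. Conditional on the component of $\xi$ orthogonal to $h$, the variable $c_a$ is Gaussian with standard deviation $1/\|h\|_2$. The probability of accuracy is at most

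$$\frac{2\varepsilon\|h\|_2}{\sqrt{2\pi}}\le5\eta,$$

because $t\le\ln K$. Summing over the guesses gives $5N\eta\le\delta$. ■
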